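# A Forward-Backward-Forward Splitting Algorithm with Arbitrary Convex Memory: Weak Convergence and Exact Conditions for Norm Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the self-adaptive forward-backward-forward algorithm for the sum of a maximal monotone operator and a monotone Lipschitz operator in a real Hilbert space. Each step starts from a prescribed convex combination of all earlier iterates, which covers nonpositive inertia with correction terms. In finite dimensions, the method converges for all solvable problems and all starting data if and only if the columns of the weight matrix tend to zero and the associated scalar averaging recursion always converges. Every such matrix has limiting weights of total mass zero or one. In infinite dimensions, strong convergence holds for all solvable problems exactly when the mass is one. When it is zero, weighted means of the iterates converge weakly, and so do the iterates under a further condition that cannot be omitted. For the method of Ogwo, Izuchukwu, Shehu and Zhao, with nonpositive inertial factors bounded away from $-1$ and the usual upper bound on the relaxation, weak convergence for all solvable problems is equivalent to the divergence of a single series. We also characterize linear convergence on strongly monotone problems.

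**Keywords** Forward-backward-forward algorithm · Inertial technique · Correction term · Mean value iteration · Self-adaptive stepsize

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $H\neq\{0\}$ be a real Hilbert space, $A:H\rightrightarrows H$ a maximal monotone operator and $B:H\to H$ a monotone Lipschitz operator. We consider the problem

$$\text{find } x\in H \text{ such that } 0\in (A+B)x, \tag{1}$$

and write $Z$ for its solution set. Monotone variational inequalities and many convex-concave saddle point problems have this form. Tseng (2000) solved (1) by the forward-backward-forward method

$$y_k=J_{\lambda_kA}(x_k-\lambda_kBx_k),\qquad x_{k+1}=y_k-\lambda_k(By_k-Bx_k), \tag{2}$$

where $J_{\lambda A}=(I+\lambda A)^{-1}$. Versions with nonnegative inertia were analysed by Boţ and Csetnek (2016), Alves and Marcavillaca (2020) and Boţ et al. (2023). Other recent work weakens the assumptions on the operators (Wang et al. 2025; Le et al. 2026).

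Motivated by the correction terms of Kim (2021) and Maingé (2021), Ogwo et al. (2025) combined a self-adaptive stepsize, with parameter $\mu\in(0,1)$, and the scheme

$$\begin{cases} z_k=x_k+\alpha_k(x_k-x_{k-1})+\delta_k(1+\alpha_k)(z_{k-1}-x_k)-\alpha_k\delta_{k-1}(z_{k-2}-x_{k-1}),\\ y_k=J_{\lambda_kA}(z_k-\lambda_kBz_k),\\ x_{k+1}=(1-\rho_k)z_k+\rho_k\big(y_k-\lambda_k(By_k-Bz_k)\big).\end{cases} \tag{3}$$

Their main theorem gives weak convergence when $\delta_k\equiv\delta\in[0,1)$, $0<\liminf\rho_k\le\limsup\rho_k<\frac2{1+\mu}$, and either $\alpha_k\equiv0$ or $-1<a\le\alpha_k\le\alpha_{k+1}\le b<0$. With the same stepsize rule, they prove linear convergence when $B$ is strongly monotone, $\rho_k$ is constant and $\alpha_k\equiv0$.

In (3), the point $z_k$ is a convex combination of the starting points and the outputs of earlier steps. Hence (3) is an instance of the mean value process of Mann (1953), in which step $k$ starts from $z_k=\sum_{j\le k}p_{kj}x_j$. The closest known results concern three classes of matrices $P=(p_{kj})$.

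- For segmenting matrices, that is, relaxed iterations, see Groetsch (1972) and Reich (1979).
- Combettes and Pennanen (2002) proved weak convergence for concentrating matrices. Combettes and Glaudin (2017) extended this approach to signed weights.
- The iteration of Halpern (1967) converges strongly. For averaged mappings, the exact conditions on its parameters follow from Chidume and Chidume (2006) and Suzuki (2007). See Maingé (2010) for quasi-nonexpansive mappings and Gibali and Thong (2018) for related variants of (2).

To our knowledge, no necessary and sufficient condition is known for general $P$, even when $B=0$. We prove the following results, in which convergence is required for all solvable problems and all starting data (Definition 3.3).

1. In finite dimensions, convergence is equivalent to two scalar conditions, (P1) and (P2) (Theorem 4.5).
2. In infinite dimensions, strong convergence is equivalent to (P1), (P2) and a property that we call being *anchored*. The limit is then the projection onto $Z$ of a weighted mean of the iterates (Theorems 4.3 and 4.5).
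3. Weak convergence holds under (P1), (P2) and a third condition (P3) (Theorems 4.2 and 4.5). This strictly enlarges the class of concentrating matrices satisfying (P1), and (P3) cannot be omitted (Examples 5.1 and 5.4).
4. Consider (3) with arbitrary $\alpha_k\in[a,0]$, $a>-1$, arbitrary $\delta_k\in[0,1]$, and bounded $\rho_k\ge0$ such that $\limsup(1-\delta_{k+1})\rho_k<\frac2{1+\mu}$. It converges weakly if and only if $\sum(1-\delta_{k+1})\rho_k=\infty$ (Theorem 4.7). This contains the main theorem of Ogwo et al. (2025).
5. One scalar sequence decides linear convergence on strongly monotone problems. In infinite dimensions, no matrix gives both this and strong convergence on all solvable monotone problems (Theorem 4.6).

Our weights are nonnegative, so positive inertia is not covered. For general matrices in infinite dimensions, we do not obtain an exact characterization of weak convergence.

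Section 2 develops the facts about averaging matrices that we need, and Section 3 states the algorithm. Section 4 contains the convergence analysis, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$, and $\Pi_C$ for the projection onto a nonempty closed convex set $C$. The following facts are standard (Bauschke and Combettes 2017). A continuous monotone map on $H$ is maximal monotone. The sum $A+B$ in (1) is maximal monotone, so $Z$ is closed and convex. The map $(1-\rho)I+\rho J_{\lambda A}$ is nonexpansive for $\rho\in[0,2]$, and $I-\Pi_C$ is monotone and nonexpansive.

**Definition 2.1** An *averaging matrix* is an array $P=(p_{kj})_{0\le j\le k}$ of nonnegative numbers whose rows sum to one. For a sequence $\xi$ in $\mathbb R$ or $H$ and a set $S\subset\mathbb N$, put

$$p_k(\xi)=\sum_{j\le k}p_{kj}\xi_j,\qquad p_k(S)=\sum_{j\in S,\ j\le k}p_{kj}.$$

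We use the same notation for other probability vectors. The sequence $\xi$ is *harmonic from $s$* if $\xi_{k+1}=p_k(\xi)$ for all $k\ge s$. A real sequence is *subharmonic from $s$* if $\xi_{k+1}\le p_k(\xi)$ for all $k\geq s$.

Our two basic conditions are:

**(P1)** $\lim_{k\to\infty}p_{kj}=0$ for every $j$.

**(P2)** Every real sequence that is harmonic from some index converges.

Condition (P1) implies that

$$\limsup_k p_k(\xi)\le\limsup_k\xi_k\quad\text{for every bounded real sequence }\xi. \tag{4}$$

The vectors in the next lemma are analogues of the absolute probability sequences of nonhomogeneous Markov chains (Blackwell 1945).

**Lemma 2.2** *Let (P2) hold. For each $s$ there is a probability vector $\nu_s=(\nu_{sj})_{j\le s}$ with the following properties, where $\pi_s:=\nu_{ss}$.*

*(i) A sequence in $\mathbb R$ or $H$ that is harmonic from $s$ converges in norm to $\nu_s(\xi)$.*

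*(ii) If $\xi$ is subharmonic from $s$, then $\limsup_k\xi_k\le\nu_s(\xi)$.*

*(iii) $\nu_{sj}=\nu_{s+1,j}+\pi_{s+1}p_{sj}$ for $j\le s$. In particular, $\nu_{sj}$ decreases to a limit $\nu_{\infty j}$ as $s\to\infty$.*

*(iv) The number $\kappa:=\sum_j\nu_{\infty j}$ equals $0$ or $1$.*

*Proof* A real sequence harmonic from $s$ depends linearly and monotonically on $\xi_0,\dots,\xi_s$, and constant data give a constant sequence. Its limit is therefore a fixed convex combination of these data. This defines $\nu_s$, and (i) follows in $H$ by linearity.

By induction, a subharmonic sequence lies below the harmonic sequence with the same first $s+1$ terms. This gives (ii).

A sequence harmonic from $s$ is also harmonic from $s+1$. Hence $\nu_s(\xi)=\nu_{s+1}(\xi)$ whenever $\xi_{s+1}=p_s(\xi)$, which is (iii).

For (iv), fix $i\le s$. Let $\xi$ be harmonic from $s$, with $\xi_i=1$ and $\xi_j=0$ for the other $j\le s$. Then $\xi_j-\nu_{si}\to0$ as $j\to\infty$, and $\sum_j\nu_{tj}(\xi_j-\nu_{si})=0$ for every $t\ge s$. Letting $t\to\infty$, we obtain

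$$\kappa\,\nu_{si}=\sum_j\nu_{\infty j}\xi_j\ge\nu_{\infty i}.$$

Letting $s\to\infty$ gives $\kappa\nu_{\infty i}\ge\nu_{\infty i}$ for every $i$. Since $\kappa\le1$, either $\kappa=1$ or all $\nu_{\infty i}$ vanish. □

**Definition 2.3** A matrix satisfying (P2) is *anchored* if $\kappa=1$.

If (P2) holds and $P$ is not anchored, then $\nu_{kj}\to0$ for each $j$, and so

$$\limsup_k \nu_k(\xi)\le\limsup_k\xi_k\quad\text{for every bounded real sequence }\xi. \tag{5}$$

Our third condition, for matrices satisfying (P2), is:

**(P3)** For every $S\subset\mathbb N$, $\nu_k(S)\to0$ implies $p_k(S)\to0$.

It holds if $p_{kj}\le M\nu_{kj}$ for some $M$, all large $k$ and all $j\le k$. By Lemma 2.2(iii), this is the case when $\liminf\pi_k>0$.

Finally, we associate with $P$ the positive sequence

$$\chi_0=1,\qquad \chi_{k+1}=\tfrac12p_k(\chi). \tag{6}$$

## 3 Proposed Algorithm

**Assumption 3.1** The following conditions are in force from now on.

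(i) $A$ is maximal monotone, and $B$ is monotone and $L$-Lipschitz for some $L>0$.

(ii) $Z\ne\emptyset$.

(iii) $\mu\in(0,1)$, $0<\rho<\frac2{1+\mu}$, $d_k\ge0$ and $\sum d_k<\infty$.

**Algorithm 3.2** *Forward-backward-forward algorithm with convex memory*

**Step 1:** Choose an averaging matrix $P$, an index $k_0\ge0$, points $x_0,\dots,x_{k_0}\in H$ and $\lambda_{k_0}>0$. Set $k:=k_0$.

**Step 2:** Compute

$$\begin{cases}z_k=\sum_{j\le k}p_{kj}x_j,\\ y_k=J_{\lambda_kA}(z_k-\lambda_kBz_k),\\ r_k=z_k-y_k+\lambda_k(By_k-Bz_k),\\ x_{k+1}=z_k-\rho r_k,\end{cases}$$

and

$$\lambda_{k+1}=\begin{cases}\min\left\{\lambda_k+d_k,\ \dfrac{\mu\|y_k-z_k\|}{\|By_k-Bz_k\|}\right\},&By_k\ne Bz_k,\\ \lambda_k+d_k,&\text{otherwise.}\end{cases} \tag{7}$$

**Step 3:** Increase $k$ by one and go to Step 2.

**Definition 3.3** Fix $\mu$, $\rho$ and $\{d_k\}$. The matrix $P$ is *weakly admissible* on $H$ if $\{x_k\}$ converges weakly to a point of $Z$ for all $A,B$ satisfying Assumption 3.1 and all choices of $k_0$, $x_0,\dots,x_{k_0}$ and $\lambda_{k_0}$. It is *strongly admissible* if the convergence is always in norm.

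**Remark 3.4** Scheme (3), with the stepsizes (7), is a special case. Let $\alpha_k\in[-1,0]$, and put $w_k=x_k+\delta_k(z_{k-1}-x_k)$ and $\theta_k=(1-\delta_{k+1})\rho_k$. Then (3) becomes

$$z_k=(1+\alpha_k)w_k-\alpha_kw_{k-1},\qquad w_{k+1}=z_k-\theta_kr_k,\qquad x_{k+1}=z_k-\rho_kr_k. \tag{8}$$

Suppose that $t_k:=\theta_k/\rho\in[0,1]$ for $k\geq1$, and let $\mathbf 1_j$ be the unit mass at $j$. Define probability vectors by $p_0=a_0=\mathbf 1_0$, $a_1=\mathbf 1_1$ and

$$p_k=(1+\alpha_k)a_k-\alpha_ka_{k-1},\qquad a_{k+1}=(1-t_k)p_k+t_k\mathbf 1_{k+1}\qquad(k\ge1). \tag{9}$$

Set $\tilde x_0=w_0$, $\tilde x_1=w_1$ and $\tilde x_{k+1}=z_k-\rho r_k$. By induction, $w_k=a_k(\tilde x)$ and $z_k=p_k(\tilde x)$ for $k\ge1$. Thus $\{\tilde x_k\}$ is generated by Algorithm 3.2 with $k_0=1$.

**Remark 3.5** Rule (7) is the one used by Ogwo et al. (2025); see also Liu and Yang (2020). Since $\min\{\lambda_{k_0},\mu/L\}\le\lambda_{k+1}\le\lambda_k+d_k$, the stepsizes converge to a positive limit. If $B=0$ and $k_0=0$, they do not depend on the iterates and lie in $[\lambda_0,\Lambda]$, where $\Lambda:=\lambda_0+\sum d_k$.

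## 4 Convergence results

### 4.1 Weak convergence

We begin with the usual estimates for Tseng's step.

**Lemma 4.1** *The sequences $\{x_k\},\{y_k\},\{z_k\},\{r_k\}$ are bounded, and $r_k/\lambda_k\in(A+B)y_k$. There are $k_1\ge k_0$ and $c,M>0$ such that, for all $k\ge k_1$, $q\in Z$ and all pairs $(y,v)$ with $v\in(A+B)y$,*

$$c\|z_k-y_k\|\le\|r_k\|,\qquad \|r_k\|^2\le2\langle r_k,z_k-y_k\rangle, \tag{10}$$

$$\|x_{k+1}-q\|^2\le\|z_k-q\|^2-c\|r_k\|^2-2\rho\langle r_k,y_k-q\rangle\le\|z_k-q\|^2-c\|r_k\|^2, \tag{11}$$

$$\langle v,x_{k+1}-y\rangle\le M(1+\|y\|+\|v\|)\|r_k\|. \tag{12}$$

*Proof* The inclusion follows from the definition of $y_k$. Choose $\mu'\in(\mu,1)$ with $\rho<2/(1+\mu')$, and put $h_k=z_k-y_k$. By (7) and Remark 3.5, there is $k_1$ such that

$$\|r_k-h_k\|\le\mu\frac{\lambda_k}{\lambda_{k+1}}\|h_k\|\le\mu'\|h_k\|\qquad(k\ge k_1).$$

Hence $(1-\mu')\|h_k\|\le\|r_k\|\le(1+\mu')\|h_k\|$ and

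$$2\langle r_k,h_k\rangle\ge\|r_k\|^2+(1-\mu'^2)\|h_k\|^2\ge\frac2{1+\mu'}\|r_k\|^2.$$

Take $c=\min\{1-\mu',\ \rho(\frac2{1+\mu'}-\rho)\}$. Then (10) holds. Expanding $\|z_k-q-\rho r_k\|^2$ gives the first inequality in (11), and monotonicity gives the second.

By (11), $\|x_{k+1}-q\|\le\max_{j\le k}\|x_j-q\|$ for $k\ge k_1$. So $\{x_k\}$ is bounded, and then so are the other sequences. Finally, (12) follows from

$$\langle v,y_k-y\rangle\le\lambda_k^{-1}\langle r_k,y_k-y\rangle\quad\text{and}\quad\|x_{k+1}-y_k\|\le(\rho+c^{-1})\|r_k\|.\qquad\square$$

The distances $\|x_k-q\|$ need not be monotone. We show that they converge along a filter determined by $P$, and then use the argument of Opial (1967).

**Theorem 4.2** *Let $P$ satisfy (P1) and (P2), and suppose that it is not anchored. For every sequence generated by Algorithm 3.2 there is $\bar z\in Z$ such that:*

*(i) $\sum_{j\le k}\nu_{kj}x_j\rightharpoonup\bar z$;*

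*(ii) if $\dim H<\infty$, then $x_k\to\bar z$;*

*(iii) if (P3) holds, then $r_k\to0$, and $\{x_k\},\{y_k\},\{z_k\}$ converge weakly to $\bar z$.*

*Proof* The sets $S\subset\mathbb N$ with $\nu_k(S)\to1$ form a filter $\mathcal F$, which contains the cofinite sets by (5). A bounded real sequence $\xi$ converges to $\ell$ along $\mathcal F$ if and only if $\nu_k(|\xi-\ell|)\to0$.

Let $q\in Z$, $\phi_j=\|x_j-q\|^2$ and $\ell(q)=\limsup\phi_j$. By (11) and convexity,

$$\phi_{k+1}\le p_k(\phi)-c\|r_k\|^2\qquad(k\ge k_1). \tag{13}$$

Lemma 2.2(ii) gives $\nu_k(\phi)\ge\ell(q)$ for all $k\ge k_1$. Therefore, by (5),

$$\nu_k(|\phi-\ell(q)|)=2\nu_k\big((\phi-\ell(q))_+\big)-\nu_k(\phi-\ell(q))\le2\nu_k\big((\phi-\ell(q))_+\big)\to0.$$

Thus

$$\|x_j-q\|^2\to\ell(q)\ \text{ along }\mathcal F,\quad\text{for every }q\in Z. \tag{14}$$

Put $\sigma_j=\|r_{j-1}\|$ for $j>k_1$, and $\sigma_j=1$ otherwise. For $j>k_1$, (13) yields

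$$c\sigma_j^2\le\big(p_{j-1}(\phi)-\ell(q)\big)_++|\phi_j-\ell(q)|.$$

By (4) and (14), $\sigma_j\to0$ along $\mathcal F$.

Let $q$ be a weak cluster point of $\{x_j\}$ along $\mathcal F$. By (12), $\langle v,q-y\rangle\le0$ whenever $v\in(A+B)y$, so $q\in Z$ by maximality. If $q'$ is another such cluster point, (14) shows that $\langle x_j,q'-q\rangle$ converges along $\mathcal F$. Hence $\langle q,q'-q\rangle=\langle q',q'-q\rangle$, that is, $q=q'$. Closed balls are weakly compact, so $x_j\rightharpoonup\bar z$ along $\mathcal F$ for some $\bar z\in Z$.

It follows that $\nu_k(|\langle x-\bar z,u\rangle|)\to0$ for every $u\in H$, which proves (i).

If $\dim H<\infty$, then $\|x_j-\bar z\|\to0$ along $\mathcal F$. By (14), $\ell(\bar z)=0$, which is (ii).

Now assume (P3). Then $p_k(|\xi|)\to0$ for every bounded real sequence $\xi$ that tends to $0$ along $\mathcal F$. In particular, $z_k=p_k(x)\rightharpoonup\bar z$ and $p_k(\sigma)\to0$. Apply (12) at the index $j-1$ with $(y,v)=(y_k,r_k/\lambda_k)$, and use boundedness for $j\le k_1$. This gives a constant $M'$ such that

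$$\langle r_k,x_j-y_k\rangle\le M'\sigma_j\qquad(j\ge0,\ k\ge k_1).$$

Averaging with the weights $p_{kj}$ and using (10), we get

$$\|r_k\|^2\le2\langle r_k,z_k-y_k\rangle\le2M'p_k(\sigma)\to0.$$

Hence $x_{k+1}-z_k\to0$ and $y_k-z_k\to0$, and (iii) follows. □

### 4.2 Strong convergence

An anchored matrix may return to many early iterates, in an irregular order. The usual Halpern estimate, taken relative to one fixed solution, is then not enough. We compare $\{x_k\}$ instead with a harmonic sequence that eventually lies in $Z$.

**Theorem 4.3** *Let $P$ satisfy (P1) and (P2), and suppose that it is anchored. Then $r_k\to0$, and $\{x_k\},\{y_k\},\{z_k\}$ converge strongly to*

$$\bar z=\Pi_Zm,\qquad\text{where } m=\sum_{j=0}^\infty\nu_{\infty j}x_j.$$

*Proof* The series converges because $\{x_j\}$ is bounded. After a translation we may assume that $\bar z=0$. Then $0\in Z$ and $\langle m,z\rangle\le0$ for all $z\in Z$. Choose $R\ge1$ with $\|x_j\|\le R$ for all $j$, and fix $\varepsilon\in(0,1)$.

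Take $s$ with $\sum_{j>s}\nu_{\infty j}\le\varepsilon$, and put $m_s=\nu_s(x)$. Since $\kappa=1$ and $\nu_{tj}\ge\nu_{\infty j}$ for $j\le s\le t$, we have

$$\sum_{s<j\le t}\nu_{tj}\le\varepsilon\quad(t\ge s),\qquad\|m_s-m\|\le2R\varepsilon. \tag{15}$$

*Step 1: the comparison sequence.* Let $V$ be the closed linear span of $Z$. Choose a finite set $Q\subset Z$ containing $0$ whose span $F$ satisfies

$$\|(\Pi_V-\Pi_F)x_j\|\le\varepsilon\qquad(j\le s).$$

Choose $q'$ in the interior of $\operatorname{conv}Q$ relative to $F$, with $\|q'\|\le\varepsilon$. Let $\{q_j\}$ be harmonic from $s$, with

$$q_j=q'+\Pi_F(x_j-m_s)\qquad(j\le s).$$

Then $q_j\in F$ and $\|q_j\|\le3R$ for all $j$. By Lemma 2.2(i), $q_j\to q'$. Consequently $q_j\in\operatorname{conv}Q\subset Z$ for all large $j$.

Put $\psi_j=\|x_j-q_j\|^2\le16R^2$ and $u_k=z_k-q_{k+1}$. For large $k$ we have $u_k=p_k(x-q)$. We apply (11) with $q=q_{k+1}$, the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, and convexity. For large $k$, this gives

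$$\psi_{k+1}\le\sum_{s<j\le k}p_{kj}\psi_j+2\sum_{j\le s}p_{kj}\langle x_j-q_j,u_k\rangle-c\|r_k\|^2. \tag{16}$$

*Step 2: the early terms.* Let $j\le s$, and let $z\in Z$ with $\|z\|\le R$. Then $z-q'\in V$, $\|z-q'\|\le2R$, and

$$x_j-q_j=(I-\Pi_F)(x_j-m_s)+(m_s-m)+m-q'.$$

Estimating the four terms in turn, we find

$$\langle x_j-q_j,z-q'\rangle\le4R\varepsilon+4R^2\varepsilon+R\varepsilon+2R\varepsilon\le11R^2\varepsilon. \tag{17}$$

We claim that there is $\eta>0$ such that, for all large $k$ with $\|r_k\|\le\eta$,

$$\max_{j\le s}\,\langle x_j-q_j,u_k\rangle\le12R^2\varepsilon. \tag{18}$$

Otherwise (18) fails along a subsequence on which $r_k\to0$ and $z_k\rightharpoonup z$ for some $z$ with $\|z\|\le R$. By (12) and maximality, $z\in Z$. Since $u_k\rightharpoonup z-q'$ on this subsequence, this contradicts (17).

If instead $\|r_k\|>\eta$, the last two terms of (16) add up to at most $32R^2\sum_{j\le s}p_{kj}-c\eta^2$. By (P1), this is negative for large $k$.

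*Step 3: conclusion.* Define $\xi_j=24R^2\varepsilon$ for $j\le s$ and $\xi_j=\psi_j$ for $j>s$. By (16) and Step 2, $\xi$ is subharmonic from some $t\ge s$. Lemma 2.2(ii) and (15) give

$$\limsup\psi_k\le\nu_t(\xi)\le40R^2\varepsilon.$$

Therefore $\limsup\|x_k\|\le R\sqrt{40\varepsilon}+\varepsilon$. As $\varepsilon$ is arbitrary, $x_k\to0$. Then $z_k\to0$ by (4), so $r_k\to0$, and $y_k\to0$ by (10). □

### 4.3 Necessary and sufficient conditions

We first show that a method that is not anchored can be made to follow successive projections onto nested convex sets. In the next lemma $B=0$, $\lambda_0$ is fixed, and $x_k(v)$ denotes the iterates started with $k_0=0$ and $x_0=v$.

**Lemma 4.4** *Let $P$ satisfy (P1) and (P2), and suppose that it is not anchored. Let $C_0\supset C_1\supset\cdots$ be closed convex sets containing $0$. Let $b_0\in C_0$ and $v_i\in C_{i-1}$ have norm at most one, and put $b_i=\Pi_{C_i}b_{i-1}$ for $i\ge1$. For every $\eta\in(0,1)$ there are a maximal monotone $A$ with $0\in A0$ and integers $N_1<N_2<\cdots$ such that*

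$$\|x_{N_i}(b_0)-b_i\|\le2\eta,\qquad\|x_{N_i}(v_i)-\Pi_{C_i}v_i\|\le2\eta\qquad(i\ge1).$$

*Proof* For summable $\varepsilon_l\in(0,1/\Lambda]$, to be chosen below, put

$$A_i=\sum_{l=1}^i\varepsilon_l(I-\Pi_{C_l})\qquad(0\le i\le\infty).$$

These operators are monotone and Lipschitz, and they vanish at $0$. Write $x^i_k(v)$ for the iterates associated with $A_i$. The maps $(1-\rho)I+\rho J_{\lambda_kA_i}$ are nonexpansive and fix $0$, so all iterates below stay in the unit ball.

Let $i<i'$, $\|z\|\le1$ and $y=J_{\lambda A_{i'}}z$. Then $y=J_{\lambda A_i}(z-\lambda(A_{i'}-A_i)y)$ and $\|(I-\Pi_{C_l})y\|\le\|y\|\le1$. Induction on $k$ gives

$$\|x^i_k(v)-x^{i'}_k(v)\|\le2\Lambda k\sum_{l=i+1}^{i'}\varepsilon_l\qquad(\|v\|\le1). \tag{19}$$

Next, let $1\le i<\infty$, $v\in C_{i-1}$ and $\bar v=\Pi_{C_i}v$. The segment $[v,\bar v]$ lies in $C_{i-1}$, and $\Pi_{C_i}$ maps it to $\bar v$. Thus $A_iz=\varepsilon_i(z-\bar v)$ on this segment. There, one step multiplies $z-\bar v$ by

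$$1-\frac{\rho\lambda_k\varepsilon_i}{1+\lambda_k\varepsilon_i},$$

which is positive and bounded above by a constant less than one. By (4), we conclude:

(∗) A run for $A_i$ started at any index $s$ from $x_0=\dots=x_s=v\in C_{i-1}$ converges strongly to $\Pi_{C_i}v$.

Put $N_0=1$. We choose the $\varepsilon_i$ inductively so that

$$\varepsilon_i\le\frac{2^{-i}\eta}{2\Lambda N_{i-1}},\qquad\limsup_k\|x^i_k(b_0)-b_i\|<\eta. \tag{20}$$

The second inequality is trivial for $i=0$. Suppose that it holds for $i-1$. By (5), there is $s$ with $\nu_s(\|x^{i-1}(b_0)-b_{i-1}\|)<\eta$. By (19), we can choose $\varepsilon_i$ so small that the first inequality in (20) holds and

$$\nu_s(\|x^{i}(b_0)-b_{i-1}\|)<\eta.$$

Let $x'$ be the run for $A_i$, with the same stepsizes, started at $s$ from $x'_0=\dots=x_s'=b_{i-1}$. By (∗), $x'_k\to b_i$. By nonexpansiveness, $\|x^i_k(b_0)-x'_k\|$ is subharmonic from $s$. Lemma 2.2(ii) now gives the second inequality in (20).

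By (20) and (∗), there is $N_i>N_{i-1}$ with

$$\|x^i_{N_i}(b_0)-b_i\|<\eta,\qquad\|x^i_{N_i}(v_i)-\Pi_{C_i}v_i\|<\eta.$$

This completes the induction. Take $A=A_\infty$. Since $2\Lambda N_i\sum_{l>i}\varepsilon_l\le\eta$, the assertion follows from (19). □

We apply the lemma to a spiral of the kind used by Genel and Lindenstrauss (1975) and Hundal (2004). Let $e_0,e_1,\dots$ be orthonormal. Put $u_0=e_1$, and let $u_1,u_2,\dots$ list, in their natural order, the vectors

$$\cos t\;e_n+\sin t\;e_{n+1},\qquad t=\frac{l\pi}{2^{n+1}},\quad l=1,\dots,2^n,\quad n=1,2,\dots$$

Let $K_i$ be the closed convex cone generated by $\{u_j:j\ge i\}$. Put $b_0=u_0$ and $b_i=\langle b_{i-1},u_i\rangle u_i$.

If $u_i$ has parameters $n$ and $t$, then $b_{i-1}-b_i$ is a positive multiple of $\sin t\,e_n-\cos t\,e_{n+1}$. This vector is orthogonal to $u_i$ and has nonpositive inner product with every $u_j$, $j\ge i$. Hence

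$$b_i=\Pi_{K_i}b_{i-1},\qquad\|b_i\|\downarrow\ell:=\prod_{n\ge1}\Big(\cos\frac{\pi}{2^{n+1}}\Big)^{2^n}>0. \tag{21}$$

**Theorem 4.5** *Let $P$ be an averaging matrix.*

*(i) Conditions (P1) and (P2) are necessary for weak admissibility. Together with (P3), they are sufficient.*

*(ii) If $\dim H<\infty$, then $P$ is admissible if and only if (P1) and (P2) hold.*

*(iii) If $\dim H=\infty$, then $P$ is strongly admissible if and only if (P1) and (P2) hold and $P$ is anchored.*

*Proof* All sufficiency statements follow from Theorems 4.2 and 4.3.

Let $P$ be weakly admissible. For $A=B=0$, the algorithm generates every sequence that is harmonic from $k_0$. Taking the starting points on a line, we obtain (P2).

Now take $B=0$, $A=I/(4\Lambda)$, $k_0=0$ and $\|x_0\|=1$. Each step multiplies $z_k$ by a number in $[\frac12,1]$, so

$$\langle x_k,x_0\rangle\ge\chi_k\qquad(k\ge0). \tag{22}$$

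Since $Z=\{0\}$, we get $\chi_k\to0$. As $\chi_{k+1}\ge\frac12p_{kj}\chi_j$ and $\chi_j>0$, (P1) follows.

Finally, let $\dim H=\infty$, and suppose that $P$ satisfies (P1) and (P2) but is not anchored. Apply Lemma 4.4 with $C_i=K_i$, $v_i=0$ and $\eta=\ell/4$. The sequence $\{b_i\}$ contains infinitely many pairwise orthogonal vectors of norm at least $\ell$. Thus infinitely many iterates have mutual distances at least $(\sqrt2-1)\ell$, and $P$ is not strongly admissible. □

For $p_{kk}\equiv1$ and $\rho=1$, the failure of strong convergence in (iii) is the result of Güler (1991) on the proximal point algorithm.

### 4.4 Linear convergence

**Theorem 4.6** *Let $P$ be an averaging matrix, and let $\chi$ be given by (6).*

*(i) If $A+B$ is strongly monotone with zero $\bar z$, then for each run there are $M>0$ and $a\in(0,1]$ such that $\|x_k-\bar z\|\le M\chi_k^a$ and $\|z_k-\bar z\|\le M(2\chi_{k+1})^a$ for $k\ge k_0$.*

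*(ii) Algorithm 3.2 converges R-linearly for all strongly monotone $A+B$ and all starting data if and only if $\limsup\chi_k^{1/k}<1$.*

*(iii) If $P$ is anchored, then $\sum\chi_k=\infty$. Hence, when $\dim H=\infty$, no strongly admissible matrix has the property in (ii).*

*Proof* (i) If $\gamma$ is the modulus of strong monotonicity, then $\langle r_k,y_k-\bar z\rangle\ge\gamma\lambda_k\|y_k-\bar z\|^2$. By (10),

$$\|z_k-\bar z\|^2\le2c^{-2}\|r_k\|^2+2\|y_k-\bar z\|^2.$$

Thus (11) gives $a\in(0,1]$ such that $\|x_{k+1}-\bar z\|\le2^{-a}\|z_k-\bar z\|$ for $k\ge k_1$. Choose $M$ so that $\|x_j-\bar z\|\le M\chi_j^a$ for $j\le k_1$. If this bound holds for all $j\le k$, concavity gives

$$\|z_k-\bar z\|\le Mp_k(\chi^a)\le M\,p_k(\chi)^a=M(2\chi_{k+1})^a.$$

Both estimates follow by induction.

(ii) Sufficiency follows from (i). Necessity follows from (22), which holds for every $P$.

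(iii) Choose $j$ with $\nu_{\infty j}>0$, and let $s\ge j$. Let $\xi$ be harmonic from $s$, with $\xi_j=1$ and all other terms up to index $s$ equal to zero. By induction, $\xi_{n+1}\le\sum_{k=s}^np_{kj}$ for $n\ge s$. Hence

$$0<\nu_{\infty j}\le\nu_{sj}\le\sum_{k\ge s}p_{kj}\qquad\text{for every }s\ge j.$$

So $\sum_kp_{kj}=\infty$. Since $\chi_{k+1}\ge\frac12p_{kj}\chi_j$, we get $\sum\chi_k=\infty$. The last assertion follows from Theorem 4.5(iii). □

### 4.5 The inertial method with two correction terms

**Theorem 4.7** *Consider (3) with the stepsizes (7). Let $\alpha_k\in[-1,0]$ and $\delta_k\in[0,1]$, let $\{\rho_k\}$ be bounded and nonnegative, and suppose that $\theta_k=(1-\delta_{k+1})\rho_k$ satisfies $\limsup\theta_k<\frac2{1+\mu}$.*

*(i) Suppose that $\liminf\alpha_k>-1$, or that $\{\alpha_k\}$ is nonincreasing. Then $\{x_k\}$ converges weakly to a point of $Z$, for all problems satisfying Assumption 3.1 and all starting indices and data, if and only if*

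$$\sum_k(1+\alpha_k)=\infty\quad\text{and}\quad\sum_k\theta_k=\infty. \tag{23}$$

*The first condition is automatic when $\liminf\alpha_k>-1$.*

*(ii) If $A+B$ is strongly monotone and $\liminf\theta_k>0$, then $\{x_k\}$ converges R-linearly to the solution, with no further condition on $\{\alpha_k\}$.*

*Proof* For the convergence statements we may discard finitely many steps and renumber. We may therefore assume that the run starts at $k=1$ and that $\theta_k\le\rho<\frac2{1+\mu}$ for all $k$. Let $P$ be the matrix (9).

(i) Assume (23). We verify (P2), (P3) and (P1). As in Attouch and Cabot (2020), who use such sums for nonnegative inertia, put

$$\tau_s=1+\alpha_s+\alpha_s\alpha_{s+1}+\cdots.$$

The products $g_0=1$, $g_n=|\alpha_s\cdots\alpha_{s+n-1}|$ decrease to zero by (23), so this alternating series converges. With $\Delta_n=g_n-g_{n+1}=g_n(1+\alpha_{s+n})$, we have $\sum\Delta_n=1$ and $\tau_s=\sum\Delta_{2n}$. Hence $1+\alpha_s\le\tau_s\le1$. If $\{\alpha_k\}$ is nonincreasing, so is $\{\Delta_n\}$, and then $\tau_s\ge\frac12$. In both cases,

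$$\tau:=\liminf\tau_s>0.$$

Every solution of

$$\omega_{k+1}=(1+\alpha_k)\omega_k-\alpha_k\omega_{k-1}\qquad(k\ge s) \tag{24}$$

satisfies $\omega_{k+1}-\omega_k=\alpha_k(\omega_k-\omega_{k-1})$, and so converges to $\tau_s\omega_s+(1-\tau_s)\omega_{s-1}$.

If $\xi$ is harmonic from $s\ge1$, then $\omega_k=a_k(\xi)$ solves (24), and $\xi_{k+1}=\omega_{k+1}$ for $k\ge s$. This proves (P2). Using $\tau_s=1+\alpha_s\tau_{s+1}$, we also obtain

$$\nu_s=\tau_sa_s+(1-\tau_s)a_{s-1}=\tau_{s+1}p_s+(1-\tau_{s+1})a_s.$$

Thus $\nu_{sj}\ge\tau_{s+1}p_{sj}$, which gives (P3). Moreover, $\pi_{k+1}=\tau_{k+1}t_k$.

To prove (P1), fix $j$. By Lemma 2.2(iii), $\sum_k\tau_{k+1}t_kp_{kj}<\infty$. Since $\sum t_k=\infty$, we have $\liminf_kp_{kj}=0$. Now put $\omega_k=a_{kj}$. For $k>j$, (9) gives

$$\omega_{k+1}\le p_{kj}=(1+\alpha_k)\omega_k-\alpha_k\omega_{k-1}.$$

Hence $\liminf\omega_k=0$. Comparison with (24) shows that

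$$\bar\omega:=\limsup\omega_k\le\tau_s\omega_s+(1-\tau_s)\omega_{s-1}\qquad(s>j).$$

Letting $s\to\infty$ along indices with $\omega_s\to0$, we get $\bar\omega\le(1-\tau)\bar\omega$. So $\omega_k\to0$, and $p_{kj}\to0$.

Theorems 4.2 and 4.3 now give $z_k\rightharpoonup\bar z\in Z$ and $r_k\to0$. By (8), $x_k\rightharpoonup\bar z$.

Conversely, suppose that $\sum(1+\alpha_k)<\infty$. Choose $s$ with $\prod_{k\ge s}|\alpha_k|>0$. Take $A=B=0$, and start at $s$ with $w_s\ne w_{s-1}$. Then $x_{k+1}=w_{k+1}$. These points lie on a line and their increments do not tend to zero, so they do not converge weakly.

Suppose instead that $\sum\theta_k<\infty$. Take $B=0$ and $A=\varepsilon I$, where $\varepsilon>0$ satisfies $\varepsilon\lambda_k\rho_k\le\frac12$ for all $k$. Let all starting points equal a unit vector $u$. By (8),

$$\langle x_{k+1},u\rangle\ge\tfrac12\langle z_k,u\rangle\ge\tfrac12\prod_i(1-\varepsilon\lambda_i\theta_i)>0,$$

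whereas $Z=\{0\}$.

(ii) Put $\omega_k=a_k(\chi)$. By (6) and (9),

$$\omega_{k+1}=(1-t_k/2)\,p_k(\chi),\qquad 2\chi_{k+1}=p_k(\chi)\le\max\{\omega_k,\omega_{k-1}\}.$$

Since $\liminf t_k>0$, both $\omega$ and $\chi$ decay geometrically. By Theorem 4.6(i), so does $\|z_k-\bar z\|$. By (11), $c\|r_k\|^2\le\|z_k-\bar z\|^2$ for large $k$, and (8) completes the proof. □

## 5 Examples

**Example 5.1** (Concentrating matrices) Combettes and Pennanen (2002) work with matrices satisfying (P1). They call such a matrix *concentrating* if every nonnegative sequence with $\xi_{k+1}\le p_k(\xi)+\varepsilon_k$, where $\varepsilon_k\ge0$ is summable, converges. This implies (P2).

It also implies $\liminf\pi_k>0$, and hence (P3). Suppose not. Put $\xi_0=1$ and $\xi_{k+1}=p_k(\xi)$, except that $\xi_{n_i}=0$ at indices $n_1<n_2<\cdots$ with $\pi_{n_i}\le2^{-i-2}$. By Lemma 2.2(iii), $\nu_k(\xi)\ge\frac34$ for all $k$. By Lemma 2.2(i), each $n_i$ can therefore be chosen so late that $\xi_{n_i-1}\ge\frac12$. Then $\xi$ is subharmonic and divergent, a contradiction.

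The inclusion is strict. The Cesàro matrix $p_{kj}=1/(k+1)$ has $\nu_k=p_k$. It satisfies (P1)–(P3), but $\pi_k\to0$.

**Example 5.2** (Any fixed number of memory terms) Suppose that $p_{kj}=0$ for $j<k-N$ and that $p_{kk}\ge p>0$, the weights being otherwise arbitrary. Then (P1) holds.

Let $\xi$ be harmonic from $k\ge N$, and let $[a,b]$ be the smallest interval containing $\xi_{k-N},\dots,\xi_k$. By induction,

$$a+p^i(\xi_k-a)\le\xi_{k+i}\le b-p^i(b-\xi_k)\qquad(i\ge0).$$

These intervals are nested, and their lengths shrink by at least the factor $1-p^N$ every $N$ steps. This gives (P2). The lower bound also gives $\pi_k\ge p^N$, and hence (P3). So $P$ is weakly admissible.

**Example 5.3** (Anchors that do not converge) Let

$$z_k=\frac k{k+1}x_k+\frac1{k+1}x_{j(k)},\qquad j(k)\le k,$$

where each value $j$ occurs with an asymptotic frequency $f_j$ and $\sum f_j=1$. Condition (P1) is clear. A sequence harmonic from $s$ is bounded and satisfies $(k+1)\xi_{k+1}=k\xi_k+\xi_{j(k)}$ for $k\ge s$. It therefore converges to $\sum f_j\xi_j$.

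Hence (P2) holds and $\nu_{sj}\ge f_j$ for $j\le s$, so $\nu_{\infty j}=f_j$. By Theorem 4.3, $x_k\to\Pi_Z(\sum f_jx_j)$. Halpern's choice is $j(k)\equiv0$.

**Example 5.4** (Condition (P3) cannot be omitted) Let $\dim H=\infty$ and $d_k\equiv0$. We construct a matrix that satisfies (P1) and (P2) but is not weakly admissible on $H$. By Theorem 4.5(ii), the same matrix is admissible on every finite-dimensional space.

We use the spiral in (21). For $n\in\{3,6,9,\dots\}$, let $i(n)$ be the index with $u_{i(n)}=\cos\frac{5\pi}{16}e_n+\sin\frac{5\pi}{16}e_{n+1}$. Define

$$g_n=\tfrac{41}{40}e_n+e_{n+1}+e_{n+2}-e_0,\qquad G_n=\{x:\langle g_n,x\rangle\le\sqrt2\,\|b_{i(n)}\|\},$$

$$C_i=(K_i+\mathbb Re_0)\cap\bigcap_{i(n)\le i}G_n.$$

Since $\sqrt2\cos\frac\pi{16}+\frac1{40}<\sqrt2$, we have $\langle g_n,u_j\rangle\le\sqrt2$ for all $j\ge i(n)$. Hence $b_i\in C_i$, and (21) gives $b_i=\Pi_{C_i}b_{i-1}$.

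Put

$$h_n=\frac\ell{2\sqrt2}(e_n+2e_{n+1}+e_{n+2}),\qquad\bar h_n=\Pi_{C_{i(n)}}h_n.$$

As $\tan\frac{5\pi}{16}<2$, we have $h_n\in K_{i(n)}$. Also, $h_n$ is orthogonal to $g_{n'}$ for $n'<n$. So $h_n\in C_{i(n)-1}$. Furthermore,

$$D_n:=\langle g_n,h_n\rangle-\sqrt2\,\|b_{i(n)}\|\to\frac{\ell}{80\sqrt2}.$$

For large $n$, therefore, $D_n\ge\ell/120$ and $h_n+D_ne_0\in C_{i(n)}$. The projection inequality at this point, together with $\bar h_n\in G_n$, gives

$$D_n\langle\bar h_n,e_0\rangle\ge\|h_n-\bar h_n\|^2\ge\frac{D_n^2}{\|g_n\|^2}\ge\frac{D_n^2}5.$$

Thus $\langle\bar h_n,e_0\rangle\ge10\eta$, where $\eta:=\ell/6000$.

Apply Lemma 4.4 to the matrix with $p_{kk}\equiv1$, taking $v_{i(n)}=h_n$ and all other $v_i=0$. For the resulting $A$, let $U=(1-\rho)I+\rho J_{\lambda_0A}$.

The point $h_n$ is the midpoint of $\ell(e_n+e_{n+1})/\sqrt2$ and $\ell(e_{n+1}+e_{n+2})/\sqrt2$. For large $n$, each of these two points is within $\eta$ of some $b_i$. So $h_n$ is within $3\eta$ of the midpoint $h_n'$ of two terms of the orbit $\{U^kb_0\}$, whose indices tend to infinity with $n$. Since $U$ is nonexpansive, for large $n$ and all $i$,

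$$\langle U^{N_{i(n)}}h_n',e_0\rangle\ge5\eta,\qquad\langle U^{N_i}b_0,e_0\rangle\le2\eta. \tag{25}$$

Now list the orbit $\{U^kb_0\}$. For each large $n$, insert the finite branch $Uh_n',\dots,U^{N_{i(n)}}h_n'$ after the later of the two terms that define $h_n'$. Each term of the new sequence after the first is the image under $U$ of an earlier term, or of the midpoint of two earlier terms. The sequence is therefore generated by Algorithm 3.2 for an averaging matrix $P$.

Each column of $P$ has finitely many nonzero entries, so (P1) holds. A harmonic sequence is eventually constant on the positions of the orbit, and takes the same value on all late branches, so (P2) holds. By (25), the iterates do not converge weakly.

## 6 Conclusion

For the self-adaptive forward-backward-forward method with prescribed convex memory, we determined which weights give convergence for all solvable monotone problems in finite dimensions, and which give strong convergence in infinite dimensions. We also determined which weights give linear convergence for all strongly monotone problems. For the method of Ogwo et al. (2025), under the hypotheses of Theorem 4.7, the exact condition (23) replaces the assumptions of monotone inertial factors, a constant correction parameter and relaxation bounded away from zero. It remains open to characterize all weakly admissible matrices in infinite dimensions, and to obtain comparable results for signed weights.

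## References

Alves MM, Marcavillaca RT (2020) On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. Set-Valued Var Anal 28:301–325

Attouch H, Cabot A (2020) Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math Program 184:243–287

Bauschke HH, Combettes PL (2017) Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham

Blackwell D (1945) Finite non-homogeneous chains. Ann Math 46:594–599

Boţ RI, Csetnek ER (2016) An inertial forward-backward-forward primal-dual splitting algorithm for solving monotone inclusion problems. Numer Algorithms 71:519–540

Boţ RI, Sedlmayer M, Vuong PT (2023) A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. J Mach Learn Res 24(8):1–37

Chidume CE, Chidume CO (2006) Iterative approximation of fixed points of nonexpansive mappings. J Math Anal Appl 318:288–295

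Combettes PL, Glaudin LE (2017) Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM J Optim 27:2356–2380

Combettes PL, Pennanen T (2002) Generalized Mann iterates for constructing fixed points in Hilbert spaces. J Math Anal Appl 275:521–536

Genel A, Lindenstrauss J (1975) An example concerning fixed points. Israel J Math 22:81–86

Gibali A, Thong DV (2018) Tseng type methods for solving inclusion problems and its applications. Calcolo 55:49

Groetsch CW (1972) A note on segmenting Mann iterates. J Math Anal Appl 40:369–372

Güler O (1991) On the convergence of the proximal point algorithm for convex minimization. SIAM J Control Optim 29:403–419

Halpern B (1967) Fixed points of nonexpanding maps. Bull Am Math Soc 73:957–961

Hundal HS (2004) An alternating projection that does not converge in norm. Nonlinear Anal 57:35–61

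Kim D (2021) Accelerated proximal point method for maximally monotone operators. Math Program 190:57–87

Le BK, Tran MT, Pham TTT, Vo KT (2026) Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis. arXiv:2609.29552

Liu H, Yang J (2020) Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput Optim Appl 77:491–508

Maingé P-E (2010) The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput Math Appl 59:74–79

Maingé P-E (2021) Accelerated proximal algorithms with a correction term for monotone inclusions. Appl Math Optim 84:2027–2061

Mann WR (1953) Mean value methods in iteration. Proc Am Math Soc 4:506–510

Ogwo GN, Izuchukwu C, Shehu Y, Zhao X (2025) A new version of forward-backward-forward splitting algorithm for monotone inclusions. Comput Appl Math 44:363

Opial Z (1967) Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc 73:591–597

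Reich S (1979) Weak convergence theorems for nonexpansive mappings in Banach spaces. J Math Anal Appl 67:274–276

Suzuki T (2007) A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc Am Math Soc 135:99–106

Tseng P (2000) A modified forward-backward splitting method for maximal monotone mappings. SIAM J Control Optim 38:431–446

Wang M, Liu H, Yang J (2025) Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. arXiv:2506.07349
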